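# A SHORT PROOF OF THE LIMIT THEOREMS FOR A LOCAL POLYNOMIAL CHANGE POINT ESTIMATOR UNDER RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

## Summary

A jump in the νth derivative of a regression function can be located by maximizing the difference between two one-sided local polynomial fits. Huh & Park (2004) stated limit theorems for this estimator, with different rates for even and odd ν. This paper obtains both cases from one summation by parts and the invariance principle. For ν ≥ 1, their weak convergence theorem is proved under their assumptions, read with a uniform moment bound, a kernel vanishing at its far end and a right-continuous statistic. Their limit law for the location then holds if and only if the estimation error is of smaller order than the bandwidth. Two further conditions, on the kernel and on the bandwidth, guarantee this, and neither can be omitted. For ν = 0 the stated Brownian limits are false, but the rate $n^{-1}$ holds under the same two conditions.

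*Key words:* invariance principle; jump in a derivative; one-sided kernel; rate of convergence; summation by parts.

## 1. Introduction

Smoothing blurs the points at which a regression function or one of its derivatives jumps, so such points have to be located separately. A natural device is to fit the curve from each side of a candidate point and look for the largest discrepancy.

Müller (1992) analysed this device for fixed designs through the weak convergence of a rescaled discrepancy process. Loader (1996) used local polynomials with a kernel that is positive at the origin, and reached the rate $n^{-1}$ for a jump in the function itself. Grégoire & Hamrouni (2002) obtained that rate, with a compound Poisson limit, for local linear fits under random design; see also Porter & Yu (2015). Huh & Park (2004), hereafter HP, treated the νth derivative. Their Theorem 1 gives a Gaussian limit for the rescaled process, and their Theorem 2 gives the limit law of the location estimator. They compute the mean and covariance of an approximating process term by term, and then check Lyapounov's condition and tightness. We know of no other proof.

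The present proof replaces those calculations by an identity. The noise in the statistic is the integral of a fixed kernel against the partial sums of the errors. When the kernel is translated, its jump at the origin contributes the partial sum process itself, and its remaining part contributes a differentiable process. The jump is present for even ν and absent for odd ν, which explains the two rates. The resulting expansion holds over a whole bandwidth, so it also gives tightness of the rescaled estimator.

HP's statements cannot be proved exactly as printed. Their Brownian limits are false for ν = 0. Their Theorem 2 can also fail for ν ≥ 1, because the maximum may occur far from the change point. (Their proof takes the statistic to be negligible outside the rescaled window, whereas it tends to the jump size at every point within $o(h)$ of the change point, $h$ being the bandwidth.) Under the conventions of Section 2, we prove their Theorem 1 for all ν ≥ 1, and their Theorem 2 for ν ≥ 1 in every case in which it is true. For ν = 0 we give the correct process approximation and the rate, but not a limit law for the location.

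The tools are classical. Integration by parts was used for kernel estimators by Bickel & Rosenblatt (1973) and Mack & Silverman (1982). The passage from a process to its maximizer follows Kim & Pollard (1990). The Poisson behaviour for ν = 0 is due to Grégoire & Hamrouni (2002).

Section 2 sets out the model and Section 3 states the results. Counterexamples are in Section 4 and proofs in Section 5.

## 2. The model and the estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with design density $f$, regression function $m$ and conditional variance $v$. Put $\eta_i=Y_i-m(X_i)$. We write $u_+^\nu=u^\nu\,\mathrm I(u>0)$ and number the assumptions as in HP.

**Assumption A1.** $m(x)=g(x)+\Delta(x-\tau)_+^\nu/\nu!$, where $0<\tau<1$, $\Delta\ne0$ and $g^{(\nu)}$ is Lipschitz on $[0,1]$.

**Assumption A2.** $f$ is Lipschitz and bounded away from zero on its support $[0,1]$.

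**Assumption A3.** $v$ is Lipschitz on $[0,1]$.

**Assumption A4.** $K$ is a probability density vanishing outside $[0,1]$, with $K(0)>0$, $K(1)=0$ and $K'$ Lipschitz on $[0,1]$.

**Assumption A5.** $h\to0$, $nh^{2\nu+1}/\log n\to\infty$ and $nh^{2\nu+3}\to0$.

Put $K_+(u)=K(u)\mathrm I(u>0)$ and $K_-(u)=K(-u)\mathrm I(u\le0)$, and fix $p\ge\nu$. Let $\hat m_\pm^{(\nu)}(x)$ be the νth derivative at $x$ of the polynomial of degree at most $p$ fitted by least squares with weights $K_\pm((X_i-x)/h)$. The statistic is $\hat\Delta(x)=\hat m_+^{(\nu)}(x)-\hat m_-^{(\nu)}(x)$.

Let $\boldsymbol u=(1,u,\dots,u^p)^{\mathsf T}$, and let the unit vector $\boldsymbol e$ select the coordinate $u^\nu$. Define
$$S_\pm=\int\boldsymbol u\boldsymbol u^{\mathsf T}K_\pm(u)\,du,\qquad L^\pm(u)=\boldsymbol e^{\mathsf T}S_\pm^{-1}\boldsymbol u\,K_\pm(u),\qquad L=L^+-L^- .$$
Then $\int u^\ell L^\pm(u)\,du=\mathrm I(\ell=\nu)$ for $0\le\ell\le p$. HP's equivalent kernel is $K_\nu^-(u)=L^-(-u)$, and by reflection it equals $(-1)^\nu L^+(u)$ for $u>0$. Put $\kappa=K_\nu^-(0)$. The function $L$ is Lipschitz apart from a jump at 0 of size
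$$J=\{1+(-1)^\nu\}\kappa. \tag{1}$$

**Assumption A6.** $\kappa>0$.

**Assumption A7.** $\sup_x\mathrm E(|Y|^q\mid X=x)<\infty$ for some $q=2+\zeta>2$.

Set
$$N=nh,\qquad \lambda=(nh^{2\nu+1})^{1/2},\qquad a=\begin{cases}\lambda^{2/(2\nu+1)}&\nu\text{ even},\\ \lambda^{1/\nu}&\nu\text{ odd}.\end{cases}$$
Let $Q\subset(0,1)$ be a closed interval with $\tau$ in its interior. The supremum of $|\hat\Delta|$ need not be attained, so we let $\hat\tau$ be any random point of $Q$ with
$$|\hat\Delta(\hat\tau)|\ge\sup_Q|\hat\Delta|-o_p(a^{-\nu-1}). \tag{2}$$
Every exact maximizer qualifies.

**Remark 1.** We have made explicit four points that HP use tacitly: the lower derivatives of $m$ are continuous, $K(1)=0$, the moment bound is uniform in $x$, and $\tau$ is interior to $Q$. We also assign a design point equal to $x$ to the left fit only, which makes $\hat\Delta$ right-continuous. Remark 3 treats the version that uses such a point in both fits.

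## 3. Asymptotic properties

Define
$$\varphi_n(z)=a^{\nu+1}\{\hat\Delta(\tau+zh/a)-\hat\Delta(\tau)\},\qquad \sigma^2=(\nu!)^2\frac{v(\tau)}{f(\tau)},$$
and let $W$ be a two-sided standard Brownian motion.

**Theorem 1.** *Let $\nu\ge1$ and assume A1–A7. For every $M$, $\varphi_n$ converges weakly in $\mathcal D([-M,M])$ to*
$$\varphi(z)=-\frac{\Delta\kappa}{\nu+1}|z|^{\nu+1}+\begin{cases}2\kappa\sigma W(z)&\nu\text{ even},\\ zU&\nu\text{ odd},\end{cases}$$
*where $U\sim\mathrm N(0,\sigma_2^2)$ and $\sigma_2^2=2\sigma^2\int_0^1\{(K_\nu^-)'(u)\}^2du$.*

Locating the global maximum involves the response of the statistic to a noiseless change point. For $t\ge0$ put
$$\gamma(\pm t)=1-\int_0^tK_\nu^-(u)(t-u)^\nu du=\int L^+(u)(u-t)_+^\nu\,du. \tag{3}$$
This function is continuous, equals 1 at 0, and vanishes outside $(-1,1)$. The next two assumptions are not in HP.

**Assumption A8.** $|\gamma(t)|<1$ for $0<t<1$.

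**Assumption A9.** $n^{1-1/q}h^{\nu+1}\to\infty$.

**Theorem 2.** *Let $\nu\ge1$ and assume A1–A7. Each conclusion below holds, for the stated parity, if and only if $\hat\tau-\tau=o_p(h)$. In particular it holds under A8 and A9.*

(i) *For even $\nu$, $n^{1/(2\nu+1)}(\hat\tau-\tau)$ converges in distribution to $\operatorname{argmax}\varphi$ if $\Delta>0$, and to $\operatorname{argmin}\varphi$ if $\Delta<0$.*

(ii) *For odd $\nu$, $\sqrt{nh}\,(\hat\tau-\tau)^\nu\xrightarrow{\rm d}\mathrm N(0,\sigma_2^2/(\Delta\kappa)^2)$.*

For $\nu=0$, let $I(z)$ index the $X_i$ in $(\tau,\tau+z/n]$ when $z\ge0$, and in $(\tau+z/n,\tau]$ when $z<0$. Its size is asymptotically Poisson with mean $f(\tau)|z|$.

**Theorem 3.** *Let $\nu=0$ and assume A1–A7. Uniformly on bounded sets,*
$$\varphi_n(z)=-\frac{\kappa}{f(\tau)}\sum_{i\in I(z)}\{\Delta+2\operatorname{sgn}(z)\eta_i\}+o_p(1).$$
*If $\hat\tau-\tau=o_p(h)$, and in particular under A8 and A9, then $\hat\tau-\tau=O_p(n^{-1})$.*

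**Corollary 1.** *Let $\nu\ge0$, assume A1–A7, and suppose that $\hat\tau-\tau=o_p(h)$. Then*
$$\sqrt{nh^{2\nu+1}}\,\{\hat\Delta(\hat\tau)-\Delta\}\xrightarrow{\rm d}\mathrm N\Big(0,\;2\sigma^2\int_0^1K_\nu^-(u)^2du\Big).$$

**Remark 2.** Assumptions A6, A8 and A9 often cost nothing.

(a) A6 follows from A4. If $P_k$ are the orthonormal polynomials for $K$, then $\kappa=K(0)\sum_{k=\nu}^p(-1)^\nu P_k^{(\nu)}(0)P_k(0)/\nu!$. Each term is positive because the zeros of $P_k$ lie in $(0,1)$.

(b) A8 holds whenever $p=\nu$. By Cramer's rule and the Cauchy–Binet formula, $\int L^+\psi$ is then the mean of the divided difference $\psi[u_0,\dots,u_\nu]$ under the density proportional to $\prod_{i<j}(u_i-u_j)^2\prod_iK(u_i)$. For $\psi=(\cdot-t)_+^\nu$ this difference lies in $[0,1]$, and it vanishes when all $u_i<t$. Hence $0\le\gamma(t)<1$ for $t>0$.

(c) A8 also holds in HP's other simulation setting, where $\nu=0$, $p=1$ and $K(u)=\frac32(1-u^2)$. There $L^+(u)=\frac{12}{19}(8-15u)(1-u^2)$, so $\gamma$ decreases to $\gamma(8/15)>-0.29$ and then increases to 0.

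(d) A9 follows from A5 if $\nu\ge1$ and $\zeta\ge1/\nu$. It holds for every $\zeta>0$ with HP's bandwidth $h\asymp n^{-1/(2\nu+2)}$.

## 4. Counterexamples

The examples use results from Section 5, whose proofs do not depend on them.

**Example 1 (ν = 0).** By Theorem 3, every limit law of $\varphi_n(1)$ has mass at least $e^{-f(\tau)}$ at zero. This contradicts HP's Theorem 1(i), which asserts a Brownian limit with drift $-\kappa\Delta|z|$ and variance parameter $\kappa^2\{4v(\tau)+\Delta^2\}/f(\tau)>0$.

Their Theorem 2(i) fails too. Take $\Delta>0$, $\eta_i=\pm\Delta/4$, $h=n^{-1/2}$ and the fit of Remark 2(c). Every summand in Theorem 3 is at least $\Delta/2$, so $I(n(\hat\tau-\tau))$ is empty with probability tending to one. Thus $\limsup\Pr\{n(\hat\tau-\tau)>z\}\le e^{-f(\tau)z}$. On the other hand, the maximizer of $W(s)-|s|/2$ has density
$$\tfrac32e^{|s|}\Phi(-\tfrac32|s|^{1/2})-\tfrac12\Phi(-\tfrac12|s|^{1/2}),$$
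where $\Phi$ is the standard normal distribution function (Yao, 1987). After rescaling, HP's limit has the heavier tail $\exp\{-(2/5+o(1))f(\tau)z\}$.

**Example 2 (A8 cannot be omitted).** Let $p>\nu$. By (3),
$$\int_0^1\gamma(t)\,dt=\frac1{\nu+1}\int u^{\nu+1}L^+(u)\,du=0.$$
If $K$ is a smooth density supported on $[\frac12,\frac34]$, then $\gamma=1$ on $[0,\frac12]$ and $\gamma=0$ on $[\frac34,1]$. Hence $\gamma(t_0)\le-2$ for some $t_0$. Mixing in a small proportion of $\frac32(1-u^2)$ gives a kernel satisfying A4 with $\gamma(t_0)<-1$. By Lemma 3, $|\hat\Delta(\tau+t_0h)|$ then has a limit exceeding $|\Delta|$, whereas $\hat\Delta(\tau+o_p(h))\to\Delta$. So $\hat\tau-\tau$ is not $o_p(h)$.

**Example 3 (A9 cannot be omitted).** Let $p=\nu\ge1$ and $2<q<r<2+1/\nu$. Take symmetric errors, independent of the design, with $\Pr(|\eta|>y)\sim y^{-r}$. Take $h=n^{-\beta}$ with $\beta$ just below $1/(2\nu+1)$, so that A5 holds and $nh^{\nu+1}=o(n^{1/r})$.

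The largest $|\eta_i|$ with $X_i\in Q$ has order $n^{1/r}$. By Lemma 1, its coefficient in $\hat\Delta(X_i)$ has exact order $1/(nh^{\nu+1})$. Its sign is independent of the other terms, so $\sup_Q|\hat\Delta|$ exceeds any fixed bound with probability at least $\frac12-o(1)$. Lemma 3 shows that $\hat\Delta=O_p(1)$ uniformly on $[\tau-h,\tau+h]$. Again $\hat\tau-\tau$ is not $o_p(h)$.

## 5. Proofs

Assumptions A1–A7 are in force. Replacing $Y$ by $-Y$ if necessary, we take $\Delta>0$. The letters $c$ and $C$ denote positive constants. Put $\rho=h+(\log n/N)^{1/2}$. By A5, $a\to\infty$, $\rho\to0$ and $\lambda h\to0$. Since $\lambda\rho=\lambda h+h^\nu(\log n)^{1/2}$, we also have, for large $n$,
$$\lambda\rho\to0,\qquad a\le\lambda\le N^{1/2},\qquad a^{\nu+1}\le\lambda^2\qquad(\nu\ge1). \tag{4}$$

A *weight* is a left-continuous function $w$ that vanishes outside $(-1,1]$ and has finite total variation $\|w\|$ on the line. For right-continuous $Z$ of bounded variation, summation by parts gives
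$$\int w(u-t)\,dZ(u)=-\int Z(y+t)\,dw(y),\qquad\Big|\int w(u-t)\,dZ(u)\Big|\le\|w\|\sup_{|u-t|\le1}|Z(u)|. \tag{5}$$

**Lemma 1.** *With probability tending to one, no interval of length $4h$ contains more than $CN$ design points. Uniformly in $x\in Q$ and in weights $w$,*
$$\frac1N\sum_iw\Big(\frac{X_i-x}h\Big)=f(x)\int w+O_p(\rho)\|w\|. \tag{6}$$
*Moreover, with probability tending to one and uniformly in $x\in Q$,*
$$\hat m_\pm^{(\nu)}(x)=\frac{\nu!}{Nh^\nu}\sum_iL_x^\pm\Big(\frac{X_i-x}h\Big)Y_i,\qquad\|f(x)L_x^\pm-L^\pm\|=O_p(\rho), \tag{7}$$
*where the weights $L_x^\pm$ depend only on the design.*

**Proof.** Apply Bernstein's inequality to the $O(n^2)$ subintervals of $[0,1]$ of length at most $5h$ with endpoints in $n^{-1}\mathbb Z$. With probability tending to one, each count is within $C(N\log n)^{1/2}$ of its mean. By sandwiching, the same holds for all intervals of length at most $4h$. This gives the first claim, and (6) follows from (5) and A2.

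By (6), the Gram matrices $S_\pm(x)=N^{-1}\sum_i(\boldsymbol u\boldsymbol u^{\mathsf T}K_\pm)((X_i-x)/h)$ equal $f(x)S_\pm+O_p(\rho)$, and $S_\pm$ are positive definite. The normal equations give (7) with $L_x^\pm(u)=\boldsymbol e^{\mathsf T}S_\pm(x)^{-1}\boldsymbol uK_\pm(u)$. ∎

Write $L_x=L_x^+-L_x^-$ and $U_i=(X_i-\tau)/h$. Let $P$ be the Taylor polynomial of $g$ of degree $\nu$ at $\tau$, and put $\xi_i=\eta_i+g(X_i)-P(X_i)$. Then $|\xi_i-\eta_i|\le Ch^{\nu+1}$ when $|U_i|\le2$. For $|u|\le2$ and $b=b_n\ge1$ define
$$Z_n(u)=\frac{\nu!}{f(\tau)N^{1/2}}\sum_i\xi_i\{\mathrm I(U_i\le u)-\mathrm I(U_i\le0)\},\qquad Z_{n,b}(z)=b^{1/2}Z_n(z/b).$$

**Lemma 2.** *Uniformly in $|z|\le2b$, $Z_{n,b}(z)=O_p(1)(1+|z|)^{3/4}$. If $N/b\to\infty$, then $Z_{n,b}$ converges weakly to $\sigma W$ on every fixed interval $[-M,M]$ contained in its domain.*

**Proof.** Consider the supremum over $|z|\le r\le2b$. Replacing $\xi_i$ by $\eta_i$ changes it by an amount with mean at most $C\lambda h\,rb^{-1/2}=o(r^{1/2})$. After this replacement, Doob's inequality given the design bounds its mean by $Cr^{1/2}$. Taking $r=\min(2^k,2b)$ and summing with factors $2^{-3k/4}$ proves the first claim.

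For the second claim we may again replace $\xi_i$ by $\eta_i$. We use the invariance principle of Prokhorov (1956) in the following form. A partial sum process of independent centred variables on $[0,M]$ converges weakly to $\sigma W$ if its variance at each $z$ tends to $\sigma^2z$ and the $q$th absolute moments of its summands have sum tending to zero.

Given the design, the variance at $z>0$ is
$$\frac{(\nu!)^2b}{f(\tau)^2N}\sum_iv(X_i)\,\mathrm I(0<U_i\le z/b).$$
This has mean tending to $\sigma^2z$ and variance $O(b/N)$. The sum of the conditional $q$th moments has mean $O((b/N)^{\zeta/2})$. Both hypotheses therefore hold in probability, which suffices by passing to subsequences. The negative half-line is treated alike and is conditionally independent of the positive one. ∎

In particular $\sup|Z_n|=O_p(1)$. The almost everywhere derivative $L'$ is piecewise Lipschitz, so we may regard it as a weight. For $|t|\le1$ put
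$$G_n(t)=\int L(u-t)\,dZ_n(u),\qquad H_n(t)=\int Z_n(y+t)\,dL'(y).$$
Both are uniformly $O_p(1)$.

**Lemma 3.** *Uniformly in $|t|\le1$,*
$$\hat\Delta(\tau+th)=\Delta\gamma(t)+\lambda^{-1}G_n(t)+O_p(\rho)(|t|^\nu+\lambda^{-1}), \tag{8}$$
*and*
$$G_n(t)-G_n(0)=-JZ_n(t)+\int_0^tH_n(s)\,ds. \tag{9}$$

**Proof.** Let $x=\tau+th$, and write $Y_i=P(X_i)+\Delta h^\nu(U_i)_+^\nu/\nu!+\xi_i$. Both fits reproduce polynomials, so $P$ cancels.

For $t\ge0$, the second term is a polynomial on the right window, and on the left window it vanishes unless $0<U_i\le t$. For $t<0$, it vanishes on the left window, and on the right window it agrees with that polynomial unless $t<U_i\le0$. Hence
$$\hat\Delta(x)=\Delta\{1-D_n(t)\}+\lambda^{-1}\int f(\tau)L_x(u-t)\,dZ_n(u), \tag{10}$$
where
$$D_n(t)=\begin{cases}N^{-1}\sum_{0<U_i\le t}L_x^-(U_i-t)U_i^\nu& t\ge0,\\[2pt] N^{-1}\sum_{t<U_i\le0}L_x^+(U_i-t)U_i^\nu& t<0.\end{cases}$$
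This is a sum of the form (6) whose weight has total variation $O_p(|t|^\nu)$. So (6) and (7) give
$$D_n(t)=1-\gamma(t)+O_p(\rho)|t|^\nu. \tag{11}$$
Since $\|f(\tau)L_x-L\|=O_p(\rho)$, the integral in (10) is $G_n(t)+O_p(\rho)$ by (5). This proves (8).

Because $L$ is Lipschitz apart from its jump at 0,
$$L(u-t)-L(u)=-J\{\mathrm I(u\le t)-\mathrm I(u\le0)\}-\int_0^tL'(u-s)\,ds .$$
Integrating against $dZ_n(u)$ and using (5) gives (9). ∎

The next lemma is the only place where A8 and A9 are used.

**Lemma 4.** *Under A8 and A9, $\hat\tau-\tau=o_p(h)$.*

**Proof.** It suffices to prove
$$\sup_{x\in Q}|\hat\Delta(x)-\Delta\gamma((x-\tau)/h)|=o_p(1),$$
because $\gamma(0)=1$ and $\sup_{|t|\ge\delta}|\gamma(t)|<1$ for every $\delta>0$. Split $Y_i$ into $g(X_i)$, the change point term of A1, and $\eta_i$.

Subtracting the Taylor polynomial of $g$ at $x$ shows, by Lemma 1, that $g$ contributes $O_p(h)$. The change point term contributes $\Delta\gamma((x-\tau)/h)+o_p(1)$ when $|x-\tau|\le h$, by (11), and zero otherwise.

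For the errors, cover $[0,1]$ by $O(1/h)$ consecutive blocks of length $h$. Let $T$ be the largest absolute partial sum of the $\eta_i$ within a block, taken in the order of the design points. By (5), the errors contribute $O_p(1)\,T/(nh^{\nu+1})$.

The maximal Fuk–Nagaev inequality (Fuk & Nagaev, 1971; Borovkov, 1972) states that independent centred variables satisfy
$$\Pr\Big(\max_k\Big|\sum_{i\le k}\eta_i\Big|>y\Big)\le Cy^{-q}\sum_i\mathrm E|\eta_i|^q+C\exp\Big(-cy^2\Big/\sum_i\mathrm E\eta_i^2\Big),$$
with constants depending only on $q>2$. Apply it given the design, on the event that each block has at most $CN$ points. For $\delta>0$ we obtain
$$\Pr(T>\delta nh^{\nu+1})\le Cn(\delta nh^{\nu+1})^{-q}+Ch^{-1}e^{-c\delta^2\lambda^2}+o(1),$$
which tends to zero by A9 and A5. ∎

**Proof of Theorem 1.** Put $t=z/a$ in (8), subtract the value at 0, and multiply by $a^{\nu+1}$. By (4), the remainder becomes $o_p(1)(1+|z|^\nu)$. By (3),
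$$1-\gamma(t)=\frac{\kappa}{\nu+1}|t|^{\nu+1}\{1+O(|t|)\}.$$

Now apply (9) and (1). For even $\nu$ we have $a^{\nu+1}/\lambda=a^{1/2}$ and $J=2\kappa$, and the integral of $H_n$ contributes only $O_p(a^{-1/2})|z|$. For odd $\nu$ we have $a^{\nu+1}/\lambda=a$ and $J=0$. Thus, uniformly in $|z|\le a$,
$$\varphi_n(z)=-\frac{\Delta\kappa}{\nu+1}|z|^{\nu+1}\{1+O(|z|/a)\}+R_n(z)+o_p(1)(1+|z|^\nu), \tag{12}$$
where
$$R_n(z)=\begin{cases}-2\kappa Z_{n,a}(z)&\nu\text{ even},\\ a\int_0^{z/a}H_n(s)\,ds&\nu\text{ odd}.\end{cases}$$

For even $\nu$, Lemma 2 with $b=a$ finishes the proof, since $N/a\to\infty$ by (4) and $-W$ has the law of $W$.

For odd $\nu$, Lemma 2 with $b=1$ shows that $H_n$ converges weakly to the continuous process $\sigma\int W(y+\cdot)\,dL'(y)$. Hence $R_n(z)=zH_n(0)+o_p(1)$ on $[-M,M]$. The limit of $H_n(0)$ is $-\sigma\int L'\,dW$, which is centred normal with variance $\sigma^2\int(L')^2=\sigma_2^2$. ∎

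**Proof of Theorem 2.** Put $\hat z=a(\hat\tau-\tau)/h$. For even $\nu$, $\hat z=n^{1/(2\nu+1)}(\hat\tau-\tau)$, and for odd $\nu$, $\hat z^\nu=\sqrt{nh}\,(\hat\tau-\tau)^\nu$. Either conclusion therefore implies $\hat z=O_p(1)$, and so $\hat\tau-\tau=o_p(h)$.

Conversely, suppose that $\hat z/a=o_p(1)$. By (8), $\hat\Delta(\hat\tau)\to\Delta>0$ in probability. Hence (2) gives
$$\varphi_n(\hat z)\ge\sup\varphi_n-o_p(1)\ge-o_p(1), \tag{13}$$
where the supremum is over the rescaled interval $Q$. For both parities, Lemma 2 gives $R_n(z)=O_p(1)(1+|z|)$ uniformly. So (12) and (13) yield
$$\Big\{\frac{\Delta\kappa}{\nu+1}+o_p(1)\Big\}|\hat z|^{\nu+1}\le O_p(1)(1+|\hat z|^\nu),$$
and therefore $\hat z=O_p(1)$.

We now use the argmax theorem (Kim & Pollard, 1990, Theorem 2.7). Suppose that processes converge weakly, for uniform convergence on compact sets, to a continuous process that tends to $-\infty$ and has a unique maximizer. Then any tight sequence of $o_p(1)$-approximate maximizers converges in distribution to that maximizer.

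Here $\varphi$ is continuous and tends to $-\infty$. For odd $\nu$, its unique maximizer solves $z^\nu=U/(\Delta\kappa)$, which gives (ii). For even $\nu$, uniqueness is trivial if $\sigma=0$. Otherwise it holds because a continuous Gaussian process with non-degenerate increments almost surely has at most one maximizer (Kim & Pollard, 1990, Lemma 2.6). This gives (i). Lemma 4 supplies the assertion about A8 and A9. ∎

**Proof of Theorem 3.** Now $a=N=\lambda^2$. Let $t=z/N$ and $x=\tau+th$, and let $k_n(z)$ be the size of $I(z)$. All estimates below are uniform in $|z|\le N$. Chebyshev's inequality at $z=\pm2^j$, a sum over $j$, and monotonicity give
$$c|z|-O_p(1)\le k_n(z)\le C|z|+O_p(1). \tag{14}$$

The entries of $\boldsymbol u\boldsymbol u^{\mathsf T}K_\pm(u)$ are Lipschitz apart from a jump at 0. Hence $S_\pm(x)-S_\pm(\tau)$ and $\|L_x-L_\tau\|$ are $O_p((1+|z|)/N)$. By (5), replacing $L_x$ by $L_\tau$ in the integral in (10) changes $\varphi_n(z)$ by $o_p(1)(1+|z|)$.

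The argument for (9) applies equally to $f(\tau)L_\tau$, whose jump is $2\kappa+o_p(1)$ and whose derivative has variation $O_p(1)$. Also, each summand of $ND_n(t)$ is $\kappa/f(\tau)+O_p(\rho+|t|)$. Therefore
$$\varphi_n(z)=-\Delta\Big\{\frac\kappa{f(\tau)}+O_p\Big(\rho+\frac{|z|}N\Big)\Big\}k_n(z)-2\kappa Z_{n,N}(z)+o_p(1)(1+|z|). \tag{15}$$
Since $Z_{n,N}(z)=\operatorname{sgn}(z)\sum_{i\in I(z)}\xi_i/f(\tau)$ and $\xi_i-\eta_i=O(h)$, the first assertion follows.

If $\hat z=n(\hat\tau-\tau)=o_p(N)$, then (13) holds as before. Together with (14), (15) and Lemma 2, it gives $\{c+o_p(1)\}|\hat z|\le O_p(1)(1+|\hat z|)^{3/4}$. So $\hat z=O_p(1)$. Lemma 4 completes the proof. ∎

**Proof of Corollary 1.** Since $\hat z=O_p(1)$, (12) or (15) gives $\varphi_n(\hat z)=O_p(1)$. As $a^{\nu+1}/\lambda\to\infty$, it follows that $\lambda\{\hat\Delta(\hat\tau)-\hat\Delta(\tau)\}=o_p(1)$. By (10) at $t=0$, $\lambda\{\hat\Delta(\tau)-\Delta\}=G_n(0)+o_p(1)$. By (5) and Lemma 2, $G_n(0)$ converges in distribution to $\sigma\int L\,dW$, whose variance is $2\sigma^2\int_0^1(K_\nu^-)^2$. ∎

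**Remark 3.** Let $\nu\ge1$, and suppose that a design point equal to $x$ is used in both fits. The right fit is then replaced by its left limit. Lemma 4 is unaffected, and (8) gains the term $\lambda^{-1}L^+(0+)\{Z_n(t)-Z_n(t-)\}$.

For even $\nu$, this adds to (12) a multiple of the jump of $Z_{n,a}$ at $z$. By Lemma 2, that jump is $o_p(1)$ on bounded sets and $O_p(1)(1+|z|)$ throughout. For odd $\nu$, it adds a spike of order $aN^{-1/2}|\xi_i|$ at $z=aU_i$. If $\zeta\ge1$, then
$$\mathrm E\sum_{|U_i|\le1}\Big(\frac{aN^{-1/2}|\xi_i|}{1+a|U_i|}\Big)^3\le Ca^2N^{-1/2}\le C\lambda h^\nu\to0,$$
so the spikes are $o_p(1)(1+|z|)$. In both cases Theorem 1 (in the uniform metric), Theorem 2 and Corollary 1 hold for this version too.

Some such restriction is needed. Take $\nu=1$, $h=n^{-1/5}/\log n$ and independent errors with $\Pr(|\eta|>y)\sim y^{-r}$, where $2<r<3$. The expected number of spikes higher than 1 in $|z|\le1$ is $n^{(3-r)/5+o(1)}$, so Theorem 1 fails when ties are counted twice.
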